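\documentclass[11pt]{amsart}
\usepackage{amssymb, natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\rt}{\mathsf{r}}
\newcommand{\ev}{\mathfrak{e}}

\title[Consistent plans on trees]{A short proof that consistent plans
on countably branching trees are Bayesian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that an agent's evidential states form a countably branching
tree, and that a \emph{plan} selects one of finitely many alternatives
in each of them. Borhani and Green proved that such a plan is
rationalized by subjective conditional expected utility, with bounded
state-contingent utilities, if and only if it obeys a one-step version
of the sure-thing principle. A short, self-contained proof is given
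here. It treats finite and infinite trees together, and it replaces
estimates of probabilities by an inclusion between two sets. As a
result, every positive, summable weighting of the evidential states
yields a rationalizing prior. For a finite tree, a uniform prior and
two utility values suffice.
\end{abstract}

\maketitle

\section{Introduction}

A Bayesian agent who will strictly prefer some alternative after the
next observation, whatever that observation shows, strictly prefers it
already. This is a form of the sure-thing principle of
\citet{Savage-1972}. It is natural to ask whether Bayesian rationality
restricts an agent's choices in any further way, if both the prior and
the state-contingent utilities may be imputed freely. The main theorem
of \citet[propositions 2 and 3]{BG-2018} is that it does not, provided
that evidence has the structure of a countably branching tree and that
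a single alternative is chosen, from a finite set, at each
node.\footnote{The consistency condition goes back to
\citet{GreenPark-1996}. Antecedent results and proofs are discussed in
section \ref{sec:antecedent}.}

Borhani and Green's proof is long, however, and it imputes an extreme
prior to the agent. The probabilities of the sample points fall off at
least geometrically, so that a single point attached to a node can
outweigh all of those attached to its descendants. The construction is
made for finite trees and is then rebuilt for infinite ones.

Two questions are taken up here: (a) Is there one short argument that
covers every countably branching tree? (b) Does a rationalization need
probabilities of such different magnitudes?

Question (a) will be answered affirmatively in section
\ref{sec:equivalence}, after the definitions have been set out in
sections \ref{sec:evidence} and \ref{sec:choice}. The idea is to let
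each node issue one penalty against each alternative, including the
alternative chosen there, and to send each penalty along a single
branch or else discard it. The branches can be selected so that the
following holds at every node, $x$. An alternative that is rejected at
$x$ bears all the penalties issued against it at $x$ and below. The
alternative that is chosen at $x$ bears only penalties issued strictly
below. So the chosen alternative is strictly best, whatever positive,
summable weights the issuing nodes are given.

Since the weights are arbitrary, the answer to question (b) is that a
finite tree requires no disparity of probabilities at all (section
\ref{sec:uniform}). The concluding section \ref{sec:conclusion}
identifies what has been borrowed from earlier work and comments on the
cardinality assumptions. No result of that work is invoked in the
proofs.

\section{Evidence}\label{sec:evidence}

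\subsection{Evidential structures and trees}

The definitions of e-structures, embeddings and plans are those of
\citet{BG-2018}. Let $\X$ be a set of \emph{evidential states}
(\emph{e-states}), partially ordered by $\le$. The relation $x \le y$
is read as ``$x$ is weakly more specific than $y$.''\footnote{Borhani
and Green write $\sigma$ for $\le$ and $\Sigma$ for its strict part,
$<$.} Two e-states are \emph{incompatible}, written $x \perp y$, if no
$z$ satisfies both $z \le x$ and $z \le y$. The \emph{children} of $x$
are the maximal elements of $\{z \mid z < x\}$, and $Y(x)$ denotes the
set of them. If there is no $z<x$, then $x$ is a \emph{leaf}.

The pair $(\X,\le)$ is an \emph{e-structure} if it has a root,
$\rt$, and is separative:
\begin{gather}
\X \neq \{\rt\}, \text{ and } x \le \rt \text{ for every } x
\label{eq:root}\\
x \not\le y \implies \exists z \; [z \le x \text{ and } z \perp y]
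\label{eq:sep}
\end{gather}
It is a \emph{tree} if, in addition, for every $x$,
\begin{equation}\label{eq:tree}
\{y \mid x \le y\} \text{ is finite and totally ordered}
\end{equation}
This set, listed from $\rt$ down to $x$, is the \emph{path} to $x$. A
tree is \emph{countably branching} if every $Y(x)$ is finite or
countably infinite.

Three facts follow at once from \eqref{eq:tree}. Two e-states are
incompatible exactly when they are incomparable. If $z<x$, then $z$ is
weakly more specific than a child of $x$, namely the term after $x$ on
the path to $z$. Finally, a countably branching tree is countable,
since by induction on $n$ only countably many e-states have a path of
length $n$.

A \emph{branch} is a sequence that starts at $\rt$, passes at each step
to a child, and either is infinite or ends at a leaf. By
\eqref{eq:tree}, the path to any term of a branch is an initial segment
of that branch.

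\subsection{Embedding an e-structure in a field of sets}

Let $(\Omega,\B)$ be a measurable space. A map $\ev \colon \X \to \B$
is an \emph{embedding} if, for all $x$ and $y$,
\begin{gather}
\ev(\rt) = \Omega \text{ and } \ev(x) \neq \emptyset \label{eq:e1}\\
x \text{ is not a leaf} \implies
  \ev(x) = \textstyle\bigcup_{z<x} \ev(z) \label{eq:e2}\\
x \le y \iff \ev(x) \subseteq \ev(y) \label{eq:e3}\\
x \perp y \iff \ev(x) \cap \ev(y) = \emptyset \label{eq:e4}
\end{gather}

\section{Evidence-based choice}\label{sec:choice}

Let $A$ be a finite set of at least two \emph{alternatives}. A
\emph{plan} is a function $\zeta \colon \X \to A$. Alternative $a$ is
\emph{chosen} at $x$ if $\zeta(x)=a$, and is \emph{rejected} at $x$
otherwise.

The plan is \emph{immediate-dominance} (\emph{ID}) \emph{consistent}
if, whenever $Y(x)$ is nonempty and $a$ is chosen throughout $Y(x)$,
$a$ is also chosen at $x$. For a tree, the contrapositive reads as
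follows.
\begin{equation}\label{eq:ID}
\parbox{0.8\textwidth}{If $x$ is not a leaf and $a$ is rejected at $x$,
then $a$ is rejected at some child of $x$.}
\end{equation}

The plan is \emph{subjective-conditional-expected-utility}
(\emph{SCEU}) \emph{rational} if there are a countably additive
probability space, $(\Omega,\B,\pi)$, an embedding,
$\ev \colon \X \to \B$, and bounded measurable functions,
$u_a \colon \Omega \to \mathbb{R}$ for $a \in A$, such
that\footnote{Borhani and Green begin with a definition in terms of
conditional preferences, and observe in their section 4.3 that it is
equivalent to this one. The preference at $x$ is the ranking of
alternatives by the integrals in \eqref{eq:SCEU}. The strict inequality
forces $\pi(\ev(x))>0$, so dividing by $\pi(\ev(x))$ turns those
integrals into conditional expectations.}
\begin{equation}\label{eq:SCEU}
\int_{\ev(x)} u_a \, d\pi < \int_{\ev(x)} u_{\zeta(x)} \, d\pi
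\qquad \text{for all } x \text{ and all } a \neq \zeta(x)
\end{equation}

\section{Representability of tree plans}

\subsection{ID consistency is equivalent to SCEU rationality on
countably branching trees}\label{sec:equivalence}

\begin{proposition}[Borhani and Green]\label{prp:main}
Let the e-structure $(\X,\le)$ be a countably branching tree, and let
$A$ be finite with at least two elements. A plan
$\zeta \colon \X \to A$ is SCEU rational if, and only if, it is ID
consistent.
\end{proposition}

Two lemmas precede the proof, both under the hypotheses of the
proposition. Lemma \ref{lem:embed} is a routine verification of the
definition of an embedding. Lemma \ref{lem:sets} is the substance of
the argument.

\begin{lemma}\label{lem:embed}
Let a branch, $\beta(\omega)$, be assigned to each element of a set,
$\Omega$, so that every e-state lies on at least one of these branches.
Then $\ev(x) = \{\omega \mid x \text{ lies on } \beta(\omega)\}$
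defines an embedding in $(\Omega,2^\Omega)$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:e1} is immediate. A branch through $x$ contains the
path to $x$, so $x \le y$ implies $\ev(x) \subseteq \ev(y)$. A branch
through a non-leaf also contains one of its children, and
\eqref{eq:e2} follows. Incompatible e-states share no branch, whereas
$z \le x$ and $z \le y$ imply
$\emptyset \neq \ev(z) \subseteq \ev(x) \cap \ev(y)$. That proves
\eqref{eq:e4}. If $x \not\le y$, take $z$ as in \eqref{eq:sep}. Then
$\ev(z)$ is a nonempty subset of $\ev(x)$ that is disjoint from
$\ev(y)$, which completes the proof of \eqref{eq:e3}.
\end{proof}

\begin{lemma}\label{lem:sets}
If $\zeta$ is ID consistent, then there are a set,
$\Omega \subseteq \X \times A$, and an embedding, $\ev$, in
$(\Omega,2^\Omega)$ for which the sets
$L_a(x) = \{y \mid (y,a) \in \ev(x)\}$ satisfy
\begin{align}
a \text{ is rejected at } x &\implies
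  L_a(x) \supseteq \{y \mid y \le x\} \label{eq:rejected}\\
a \text{ is chosen at } x &\implies
  L_a(x) \subseteq \{y \mid y < x\} \label{eq:chosen}
\end{align}
\end{lemma}

\begin{proof}
Let $\Omega$ consist of the pairs $(y,a)$ such that $a$ is rejected
somewhere on the path to $y$. Given such a pair, let $z$ be the
\emph{last} e-state on that path at which $a$ is rejected. Form the
branch $\beta(y,a)$ by following the path to $z$ and then stepping
repeatedly to a child at which $a$ is rejected, stopping only at a
leaf. By \eqref{eq:ID}, such a step is always available.\footnote{For
definiteness, take the first eligible child in a fixed enumeration of
$\X$. Note that the branch need not pass through $y$.} Define $\ev$ as
in lemma \ref{lem:embed}.

Suppose that $a$ is rejected at $x$ and that $y \le x$. Then $x$ is on
the path to $y$, so $(y,a) \in \Omega$ and $z \le x$. Hence $x$ lies on
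$\beta(y,a)$. This proves \eqref{eq:rejected}.

Suppose that $a$ is chosen at $x$ and that $x$ lies on $\beta(y,a)$.
Since $a$ is rejected at $z$ and at every later term of that branch,
$x$ comes before $z$. Hence $y \le z < x$. This proves
\eqref{eq:chosen}.

By \eqref{eq:rejected}, each $x$ lies on $\beta(x,a)$ for any
$a \neq \zeta(x)$. So $\ev$ is an embedding, by lemma \ref{lem:embed}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:main}]
Let $\zeta$ be ID consistent, and take $\Omega$ and $\ev$ from lemma
\ref{lem:sets}. Since $\X$ is countable, there are weights $m(y)>0$,
for $y \in \X$, with a finite sum. Fix any such weights. As $A$ is
finite, $K = \sum_{(y,b) \in \Omega} m(y)$ is finite too. Define a
probability measure on $2^\Omega$, and utilities, by
\begin{equation}\label{eq:model}
\pi(\{(y,b)\}) = \frac{m(y)}{K}
\qquad\qquad
u_a(y,b) = \begin{cases}
-1 & \text{if } b = a\\
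\phantom{-}0 & \text{otherwise}
\end{cases}
\end{equation}
For $a \neq \zeta(x)$, conditions \eqref{eq:rejected} and
\eqref{eq:chosen} yield
\begin{equation}\label{eq:margin}
K \int_{\ev(x)} (u_{\zeta(x)} - u_a) \, d\pi
= \sum_{y \in L_a(x)} m(y) \; - \sum_{y \in L_{\zeta(x)}(x)} m(y)
\;\ge\; m(x) > 0
\end{equation}
Thus $\zeta$ is SCEU rational.

Conversely, suppose that \eqref{eq:SCEU} holds, that $x$ is not a leaf,
and that $a$ is chosen at every child of $x$. Distinct children are
incompatible, so their events are disjoint by \eqref{eq:e4}. Every
$z<x$ is weakly more specific than some child, so the union of those
events is $\ev(x)$ by \eqref{eq:e2} and \eqref{eq:e3}. For every
$b \neq a$, countable additivity then gives
\begin{equation}
\int_{\ev(x)} (u_a-u_b)\,d\pi
= \sum_{y \in Y(x)} \int_{\ev(y)} (u_a-u_b)\,d\pi > 0
\end{equation}
By \eqref{eq:SCEU}, no such $b$ is chosen at $x$. Therefore
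$\zeta(x)=a$.
\end{proof}

\subsection{A uniform prior suffices for finite tree
plans}\label{sec:uniform}

\begin{corollary}\label{cor:uniform}
An ID-consistent plan on an e-structure that is a finite tree is
rationalized by the uniform prior on at most $|\X|\,|A|$ sample points,
with utilities in $\{-1,0\}$. At every e-state, the conditional
expected utility of the chosen alternative exceeds that of each other
alternative by at least $1/(|\X|\,|A|)$.
\end{corollary}

\begin{proof}
Take $m \equiv 1$, so that $K = |\Omega| \le |\X|\,|A|$, and divide
\eqref{eq:margin} by $K\pi(\ev(x)) \le K$.
\end{proof}

\begin{example}
Let $\X$ consist of the root and two leaves, $x_1$ and $x_2$. Let
$A=\{a,b,c\}$, with $\zeta(\rt)=a$, $\zeta(x_1)=b$ and $\zeta(x_2)=c$.
Every pair except $(\rt,a)$ is a sample point. The event $\ev(x_1)$
consists of $(x_1,a)$ and the three points that penalize $c$. The event
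$\ev(x_2)$ consists of $(x_2,a)$ and the three points that penalize
$b$. The numbers of penalties against $(a,b,c)$ are therefore $(2,3,3)$
at $\rt$, $(1,0,3)$ at $x_1$, and $(1,3,0)$ at $x_2$. In each e-state,
the plan chooses the alternative that has the fewest.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

\subsection{Antecedent results and proofs}\label{sec:antecedent}

Besides the theorem itself, two devices have been taken from
\citet{BG-2018}. One is to index sample points by an e-state and an
alternative. The other is to use ID consistency to extend a path
without ever again meeting that alternative (their lemmas 6 and 11).
The proof that SCEU rationality implies ID consistency is also
essentially theirs.

Their sample space, however, uses only the pairs $(y,a)$ with
$a \neq \zeta(y)$. The points attached to $y$ jointly favor $\zeta(y)$,
and they continue to favor it at less specific e-states, where the plan
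may reject it. Much of their proof is devoted to overpowering this
interference. The pairs are numbered by products of primes, in a way
that respects specificity, and pair number $\nu$ receives weight
$3^{-\nu}$. Utilities record the choices made along a branch. Each
event is then split into three parts, one of which is bounded by a
geometric series.

The new step here is to admit the pair $(y,\zeta(y))$ as well, and to
divert it at the last e-state on the path to $y$ where $\zeta(y)$ is
rejected, if there is one. That point cancels the interference. As
\eqref{eq:rejected} and \eqref{eq:chosen} show, the points attached to
$y$ never jointly favor a rejected alternative over the chosen one, at
any e-state. With nothing left to overpower, the numbering, the
decaying weights, the branch-dependent utilities, the three-way split
and the series estimate all become unnecessary.

Characterizations of the same kind have been proved in other
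frameworks. \citet{GreenPark-1996} showed that a consistency condition
is necessary and sufficient for a contingent plan to maximize
conditional expected utility. Their plans may be multi-valued, a case
that is not treated here. \citet{ShmayaYariv-2016} arrived at the
one-step condition for a subject who guesses an unknown parameter after
observing a sequence of signals of bounded length.\footnote{The
step-by-step comparison above is with Borhani and Green's proof only.
No such comparison with the proofs in these two articles is attempted.}
A natural approach to such results is to select posteriors node by
node, each being an average of those at its children. On an infinite
tree, that approach requires a further extension or limit argument to
produce a prior. The prior in \eqref{eq:model} is written down
directly, with no appeal to convexity or to an extension theorem.

The formulation in terms of guessing also follows from the present
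construction. Given sample point $(y,b)$, draw a parameter, $\theta$,
uniformly from $A \setminus \{b\}$. The joint probability of $\ev(x)$
and $\theta=a$ is then
\begin{equation}
\frac{1}{|A|-1} \int_{\ev(x)} (1+u_a)\,d\pi
\end{equation}
By \eqref{eq:margin}, $\zeta(x)$ is the unique most probable value of
$\theta$ given $\ev(x)$.

\subsection{Countable branching is needed, but finiteness of $A$ is
not}

If a plan on a tree is SCEU rational, then the children of any e-state
correspond to disjoint events of positive probability. There can be
only countably many of those, so the branching assumption in
proposition \ref{prp:main} cannot be weakened.

On the other hand, $A$ may be countably infinite. Neither the lemmas
nor the proof of the converse uses its finiteness. Choose weights
$w(a)>0$ with a finite sum. In \eqref{eq:model}, give $(y,b)$
probability $m(y)w(b)/K$, where $K$ is the new normalizing constant,
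and replace the value $-1$ of $u_a$ by $-1/w(a)$. Then
\eqref{eq:margin} is unchanged. Each $u_a$ is still bounded, although
the bound now depends on $a$.

\begin{thebibliography}{4}

\bibitem[Borhani and Green(2018)]{BG-2018}
Fatemeh Borhani and Edward~J. Green.
\newblock A parsimonious theory of evidence-based choice.
\newblock arXiv:1602.07586, version dated 21 February 2018. First
posted in February 2016.

\bibitem[Green and Park(1996)]{GreenPark-1996}
Edward~J. Green and In-Uck Park.
\newblock Bayes contingent plans.
\newblock \emph{Journal of Economic Behavior and Organization},
31:225--236, 1996. See also Federal Reserve Bank of Minneapolis Working
Paper 558, 1995.

\bibitem[Savage(1972)]{Savage-1972}
Leonard~J. Savage.
\newblock \emph{The Foundations of Statistics}.
\newblock Dover, second edition, 1972. First edition, 1954.

\bibitem[Shmaya and Yariv(2016)]{ShmayaYariv-2016}
Eran Shmaya and Leeat Yariv.
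\newblock Experiments on decisions under uncertainty: A theoretical
framework.
\newblock \emph{American Economic Review}, 106(7):1775--1801, 2016.

\end{thebibliography}

\end{document}
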